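\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A note on geometric ergodicity created by momentum in Metropolis--Hastings algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the guided walk Metropolis can be geometrically ergodic when the random walk Metropolis with the same increments is not. We determine when this happens and how far apart the two algorithms can then be. For a broad class of targets on $\R$ we give a necessary and sufficient condition for geometric ergodicity of the guided walk. When the tails are monotone and no lighter than Gaussian, the condition reduces to the existence of an exponential moment. We also show that a positive reversible chain with a geometrically ergodic lift converges at rate $\exp(-cn^{1/3})$ or faster, and that the exponent $1/3$ is attained by the random walk Metropolis on an explicit unimodal target. On that target, momentum reduces the time needed to reach accuracy $\delta$ from order $\log^3(1/\delta)$ to $O(\log(1/\delta))$.
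\end{abstract}

\section{Introduction}

Most Markov chain Monte Carlo methods are built from reversible transitions, because the Metropolis--Hastings rule supplies one for almost any target distribution $\pi$. A reversible chain that takes small steps is slow to cross regions in which $\pi$ is flat. A long-standing remedy is to \emph{lift} the chain, by adding a momentum that makes successive steps point the same way \cite{DHN,CLP}. The simplest example is the guided walk Metropolis \cite{Gus}. It has the same increments and acceptance probability as the random walk Metropolis, but keeps its direction until a proposal is rejected.

The gain from lifting is usually summarised as at most a square root. Results of this kind hold for mixing times on finite and compact spaces, up to a logarithmic factor \cite{CLP,RS}, and for $L^2$ relaxation times \cite{EL}. More recently they have been proved for the rates given by weak Poincar\'e-type inequalities for lifted diffusions \cite{GRW}. Liu, Zhou and Livingstone \cite{LZL} compare the random and guided walks on $\R$ in two regimes. For polynomial tails the guided walk doubles the polynomial rate found in \cite{JR}. For strictly convex superlinear potentials the random walk behaves in the tails like a lazy guided walk. In neither regime does momentum change the \emph{type} of convergence.

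This raises a question about the targets that lie in between. Can the guided walk be geometrically ergodic when the random walk is not? If so, for which targets, and how slow can the random walk then be? The existing theory does not reach such targets. Drift conditions for the closely related Zig-Zag process require the outward slope of the potential to be bounded below in the tails \cite{BR,BRZ}. Hypocoercive bounds assume a Poincar\'e inequality for the reversible dynamics \cite{ADNR,Dub}. In the opposite direction, an exponential moment is known to be necessary for chains with light-tailed increments \cite{MT96,JT}.

We begin in Section \ref{sec:lifts} with a limit that applies to every lift. If the lift is geometrically ergodic, then the reversible chain converges at least as fast as $\exp(-cn^{1/3})$.

In Section \ref{sec:walks} we turn to the two algorithms on $\R$. Theorem \ref{thm:criterion} characterises geometric ergodicity of the guided walk. For the random walk to be geometrically ergodic, an exponentially tilted Mills ratio of $\pi$ must be bounded. The guided walk needs control of this ratio only after it has been multiplied by the probability of rejecting an \emph{inward} proposal. For monotone tails that probability is negligible, and the classical necessary condition becomes sufficient (Corollary \ref{cor:monotone}). Finally, Theorem \ref{thm:staircase} gives a unimodal target on which the guided walk is geometrically ergodic and the random walk converges at exactly the rate allowed by Section \ref{sec:lifts}. The gain from momentum is then a cube root.

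\section{Lifts \& the geometric regime}\label{sec:lifts}

As in \cite{LZL}, we call a kernel $P$ with invariant distribution $\mu$ \emph{geometrically ergodic} if there are an everywhere finite $V\ge1$ with $\mu(V)<\infty$ and constants $C<\infty$, $\lambda<1$ such that
\begin{equation}\label{eq:GE}
\|P^n(\xi,\cdot)-\mu\|_V\le CV(\xi)\lambda^n\qquad\text{for all $\xi$ and $n$},
\end{equation}
where $\|\nu\|_V:=\sup_{|f|\le V}|\nu(f)|$. For probability measures we write $\|\nu-\nu'\|_{TV}:=\sup_{0\le f\le1}|\nu(f)-\nu'(f)|$. Throughout, $c$ and $C$ denote positive finite constants that may change from line to line.

Let $R$ be a $\pi$-reversible kernel on a space $\mathcal X$. Let $P$ be a kernel on $\mathcal X\times\mathcal Y$ with invariant distribution $\mu$, and let $X_n$ be the first component of its chain. We call $P$ a \emph{lift} of $R$ if $(X_0,X_1)$ has law $\pi(dx)R(x,dy)$ when the chain is started from $\mu$. We call $R$ \emph{positive} if it is positive semi-definite on $L^2(\pi)$, as any $1/2$-lazy reversible kernel is.

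\begin{theorem}\label{thm:lift}
If a positive $\pi$-reversible kernel $R$ has a geometrically ergodic lift, then there are $c,C>0$ such that for all $n$ and all measurable $f:\mathcal X\to[0,1]$,
\[
\Var_\pi(R^nf)\le C\exp(-cn^{1/3}).
\]
\end{theorem}

\begin{proof}
Write $\Phi(A):=\int_A\pi(dx)R(x,A^c)$ and $\mathcal E(f):=\frac12\iint(f(x)-f(y))^2\pi(dx)R(x,dy)$. Put $\beta_m:=C\mu(V)\lambda^m$, with $C$, $V$ and $\lambda$ taken from \eqref{eq:GE}. To be in $A$ at time $0$ and outside it at time $m$, the stationary lift must leave $A$ at one of $m$ steps. So if $\pi(A)\le1/2$, then
\begin{equation}\label{eq:flow}
m\Phi(A)\ge\Prob_\mu(X_0\in A,\ X_m\notin A)\ge\tfrac12\pi(A)-\beta_m .
\end{equation}
Let $0\le u\le1$ satisfy $\pi(u>0)\le1/2$. Apply \eqref{eq:flow} to $A=\{u^2>t\}$ and integrate over $t\in(0,1)$. By Cauchy--Schwarz,
\[
\tfrac12\pi(u^2)-\beta_m\le\frac m2\iint|u(x)^2-u(y)^2|\,\pi(dx)R(x,dy)\le m\sqrt{2\mathcal E(u)\pi(u^2)}\le\tfrac14\pi(u^2)+2m^2\mathcal E(u).
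\]
Now take for $u$ the positive and negative parts of $f$ minus a median of $f$. Their energies sum to at most $\mathcal E(f)$, so
\[
\Var_\pi(f)\le8m^2\mathcal E(f)+8\beta_m .
\]
Positivity of $R$ gives
\[
\Var_\pi(Rf)\le\Var_\pi(f)-\mathcal E(f)\le\Bigl(1-\frac1{8m^2}\Bigr)\Var_\pi(f)+\frac{\beta_m}{m^2}.
\]
Iterating, $\Var_\pi(R^nf)\le e^{-n/(8m^2)}+8\beta_m$. Choose $m=\lceil n^{1/3}\rceil$.
\end{proof}

The ingredients of this proof are known. The flow bound \eqref{eq:flow} is the idea of \cite{CLP}, and the rest is a weak Cheeger inequality in the manner of \cite{LS,ALPW}. One might expect the argument to be wasteful, and a geometrically ergodic lift to force a spectral gap, or at least the rate $\exp(-cn^{1/2})$. Theorem \ref{thm:staircase} shows that $1/3$ is the correct exponent.

\begin{remark}
If $R$ has no spectral gap, then by Cheeger's inequality \cite{LaS} there are sets with $\pi(A)\le1/2$ and $\Phi(A)/\pi(A)$ arbitrarily small. The first inequality in \eqref{eq:flow} then shows that every power of the lift has norm one on the mean-zero functions in $L^2(\mu)$. Our examples are therefore consistent with the $L^2$ theory. They are geometrically ergodic chains without $L^2$ decay, a phenomenon known from specially constructed chains \cite{Hag,KM}.
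\end{remark}

\section{Random \& guided walk Metropolis on $\R$}\label{sec:walks}

Let $\pi=e^{-U}$ be a probability density on $\R$ that is bounded away from $0$ and $\infty$ on compact sets, and let $\alpha(x,y):=\min(1,\pi(y)/\pi(x))$. We use standard Normal increments $Z$, since any other step size reduces to this one by rescaling $x$. From now on $R$ is the random walk Metropolis kernel, which proposes $x+Z$.

From $(x,p)\in\R\times\{-1,+1\}$, the guided walk proposes $x+p|Z|$. It keeps $p$ if the proposal is accepted and reverses $p$ otherwise. Writing $g$ for the density of $|Z|$, its kernel is
\[
Pf(x,p)=\int_0^\infty\alpha(x,x+pu)f(x+pu,p)g(u)\,du+r(x,p)f(x,-p),
\]
where $r(x,p):=\int_0^\infty(1-\alpha(x,x+pu))g(u)\,du$ is the rejection probability. The invariant distribution $\mu$ is the product of $\pi$ and the uniform distribution on $\{-1,+1\}$, and $P$ is a lift of $R$. Theorem \ref{thm:lift} takes the following form here.

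\begin{proposition}\label{prop:pointwise}
If the guided walk is geometrically ergodic, then there are $c>0$ and a locally bounded function $M$ such that $\|R^n(x,\cdot)-\pi\|_{TV}\le M(x)\exp(-cn^{1/3})$ for all $x$ and $n$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:rates}.
\end{proof}

\subsection{A criterion for the guided walk}\label{subsec:criterion}

We assume that $\pi$ cannot \emph{increase} too abruptly in the outward direction.

\begin{assumption}\label{ass:growth}
There is a $K<\infty$ such that $\pi(z)\le K\pi(x)$ whenever $0\le x\le z\le x+1$ or $x-1\le z\le x\le0$.
\end{assumption}

This holds if $U$ is Lipschitz or if $\pi$ has monotone tails, and it is preserved by bounded perturbations of $U$. No continuity is required. With $\sgn(0):=1$ and $s>0$, define
\[
\rho(x):=r(x,-\sgn x),\qquad H_s(x):=\frac1{\pi(x)}\int_0^\infty e^{su}\,\pi(x+u\sgn x)\,du .
\]
So $\rho$ is the probability of rejecting a proposal made towards the origin, and $H_s$ is an exponentially tilted Mills ratio. The function $H_s$ is finite if and only if $\int e^{s|x|}\pi(dx)<\infty$, and it is then locally bounded. Consider the conditions
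\begin{align}
&\sup_{y\in\R}\int_y^{y+1}\rho(x)H_s(x)\,dx<\infty,\tag{G1}\label{G1}\\
&H_s(x)\le Le^{Lx^2}\quad\text{for all $x$ and some $L<\infty$}.\tag{G2}\label{G2}
\end{align}
If $U(x)=O(x^2)$, then \eqref{G2} says only that $\int e^{s|x|}\pi(dx)<\infty$.

\begin{theorem}\label{thm:criterion}
Let Assumption \ref{ass:growth} hold.
\begin{itemize}
\item[(i)] If \eqref{G1} and \eqref{G2} hold for some $s>0$, then the guided walk is geometrically ergodic.
\item[(ii)] If the guided walk is geometrically ergodic, then for some $s>0$ the function $H_s$ is finite and \eqref{G1} holds. If in addition $U(x)=O(x^2)$ or $\pi$ is even, then \eqref{G2} holds for the same $s$.
\end{itemize}
In particular, when $U(x)=O(x^2)$ or $\pi$ is even, the guided walk is geometrically ergodic if and only if \eqref{G1} and \eqref{G2} hold for some $s>0$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:criterion}.
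\end{proof}

The criterion can be understood as follows. A chain travelling inwards is turned round at $x>0$ with probability $\rho(x)$. On the excursion that follows it spends an expected time of order $\pi(x+u)/\pi(x)$ near $x+u$, and from there it needs at least of order $u$ steps to come back. So $\rho(x)H_s(x)$ measures what reversals at $x$ contribute to an exponential moment of the return time. Condition \eqref{G2} plays the same role for jumps across the origin, which also turn an inward chain into an outward one and have probability of order $e^{-x^2/2}$. The form of \eqref{G1} is reminiscent of the criteria for Hardy and isoperimetric inequalities on the line \cite{Muc,BH}. The weight $\rho$ is the effect of momentum.

\begin{remark}\label{rem:rwm}
The random walk enjoys no such weight. If $R$ is geometrically ergodic then it has a spectral gap \cite{KM}. By Assumption \ref{ass:growth}, for large $y$,
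\[
\pi([y,\infty))\le C\Phi([y,\infty))\le C\int_y^\infty\pi(z)e^{-(z-y)^2/2}dz\le C\pi(y).
\]
Gronwall's inequality gives $\pi([y+u,\infty))\le Ce^{-cu}\pi(y)$, and the left tail is similar. So $H_s$ is \emph{bounded} for small $s$. By Theorem \ref{thm:criterion}(i), the guided walk is therefore geometrically ergodic whenever the random walk is.
\end{remark}

\subsection{Monotone tails}

We say that $\pi$ has \emph{monotone tails} if, for some $x_0>0$, it is non-increasing on $[x_0,\infty)$ and non-decreasing on $(-\infty,-x_0]$.

\begin{corollary}\label{cor:monotone}
Suppose that $\pi$ has monotone tails and $U(x)=O(x^2)$. Then the guided walk is geometrically ergodic if and only if $\int e^{s|x|}\pi(dx)<\infty$ for some $s>0$.
\end{corollary}

\begin{proof}
Necessity is contained in Theorem \ref{thm:criterion}(ii). Conversely, the exponential moment gives \eqref{G2}. Take $x>x_0$, the left tail being similar. Every proposal from $x$ that lands in $[x_0,x]$ is accepted, so $\rho(x)\le e^{-(x-x_0)^2/2}$. The ratio $h(u):=\pi(x+u)/\pi(x)$ is at most one for $u\ge0$. For $\theta\in(0,1)$, H\"older's inequality therefore gives
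\[
H_{\theta s/2}(x)\le\int_0^\infty\bigl(e^{su}h(u)\bigr)^\theta e^{-\theta su/2}\,du\le C_\theta H_s(x)^\theta\le C_\theta L^\theta e^{\theta Lx^2}.
\]
If $\theta L\le1/4$ then $\rho H_{\theta s/2}$ is bounded, and Theorem \ref{thm:criterion}(i) applies.
\end{proof}

The restriction on $U$ cannot simply be dropped. Let $a_0=2$ and $a_{j+1}=a_j^3$. Let $\pi(x)$ be proportional to $e^{-a_{j+1}}$ for $a_j\le|x|<a_{j+1}$, and to $e^{-2}$ for $|x|<2$. This density is even and unimodal, and it has an exponential moment. But $H_s(a_j)\ge(e^{s(a_j^3-a_j)}-1)/s$, so \eqref{G2} fails for every $s$. By Theorem \ref{thm:criterion}(ii), the guided walk is not geometrically ergodic.

\subsection{A staircase potential}\label{subsec:staircase}

Let $U_\star$ be the even, continuous, piecewise linear function with $U_\star(0)=0$ whose slope on $(0,\infty)$ is
\[
U_\star'(x)=\begin{cases}0,&4^j<x<2\cdot4^j\text{ for some integer }j\ge0,\\ 1,&\text{otherwise}.\end{cases}
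\]
Then $|x|/3\le U_\star(x)\le|x|$. So $\pi\propto e^{-U_\star}$ is unimodal, with a Lipschitz potential and tails lying between those of two Laplace distributions.

\begin{theorem}\label{thm:staircase}
For $\pi\propto e^{-U_\star}$ the guided walk is geometrically ergodic. For the random walk there are $0<c<C<\infty$ such that, for every $x\in\R$ and all sufficiently large $n$,
\[
\exp(-Cn^{1/3})\le\|R^n(x,\cdot)-\pi\|_{TV}\le\exp(-cn^{1/3}).
\]
\end{theorem}

\begin{proof}
The first claim follows from Corollary \ref{cor:monotone}, and the upper bound from Proposition \ref{prop:pointwise}. The lower bound is Lemma \ref{lem:lower} in Appendix \ref{app:rates}.
\end{proof}

The exponent has a simple explanation. The plateau at distance $\ell$ has length $\ell$ and mass $e^{-\Theta(\ell)}$. The random walk stays on it for $n$ steps with probability $e^{-\Theta(n/\ell^2)}$, and the product of the two is largest when $\ell$ is of order $n^{1/3}$. The guided walk crosses the same plateau in $O(\ell)$ steps. At time $n$ it is therefore held up only by plateaus of mass $e^{-cn}$ or less. This does not contradict \cite{CLP}. The bound there carries the logarithm of the smallest stationary probability, and here the corresponding factor $\log(1/\delta)$ is as large as the lifted convergence time itself.

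Theorem \ref{thm:criterion} also shows how much non-monotonicity the phenomenon can tolerate.

\begin{proposition}\label{prop:ripple}
Let $\pi(x)\propto\exp(-U_\star(x)-e^{-|x|^b}\sin x)$ with $0<b\le1$. The guided walk is geometrically ergodic if and only if $b=1$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:rates}.
\end{proof}

\begin{remark}
Suppose that at each step, with a fixed probability $\gamma\in(0,1)$, the momentum is reversed and no proposal is made. Steps 1--3 in the proof of Theorem \ref{thm:criterion}(ii) apply to this chain with $\rho$ replaced by $\gamma+(1-\gamma)\rho$. Geometric ergodicity then forces $\sup_y\int_y^{y+1}H_s(x)\,dx<\infty$ for some $s>0$, which fails for $U_\star$. So any constant rate of refreshment destroys geometric ergodicity in Theorem \ref{thm:staircase}.
\end{remark}

\section{Discussion}

Momentum can change the type of convergence of a Metropolis--Hastings algorithm as well as its rate. The change occurs between the two regimes of \cite{LZL}, for targets that have an exponential moment but contain long flat stretches. The gain is at most a cube root, and the guided walk attains it. The gain is also delicate: in our example it requires inward proposals to be accepted with probability exponentially close to one.

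Two cases are left open. On $\R$, our necessary and sufficient conditions need not coincide for targets that are neither even nor bounded below by a multiple of a Gaussian density, and we do not treat targets that violate Assumption \ref{ass:growth}. On $\R^d$, Theorem \ref{thm:lift} still applies. Our proof of the criterion, however, decomposes a path at its successive minima, and this has no obvious analogue in higher dimensions.

\appendix

\section{Proofs of Subsection \ref{subsec:criterion}}\label{app:criterion}

Let $\xi_n=(X_n,p_n)$ be the guided walk. We work in the right tail. The left tail follows by the reflection $(x,p)\mapsto(-x,-p)$. After enlarging $K$, Assumption \ref{ass:growth} and the local bounds on $\pi$ give
\begin{equation}\label{eq:K}
\pi(z)\le K^{1+z-x}\pi(x),\quad\text{and hence}\quad\alpha(z,x)\ge K^{-1-(z-x)},\qquad -2\le x\le z .
\end{equation}
In particular $1-\rho(x)\ge K^{-2}\int_0^1g(u)\,du>0$ for $x\ge0$.

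Put $k(u):=e^{-u^2/3}$. For $u\ge0$, both $g(u)$ and $\int_u^\infty g$ are at most $e^{-u^2/2}\le k(u)$. For $y\ge0$ let
\[
S_y:=[y,\infty)\times\{-1,+1\},\qquad T_y:=\inf\{n\ge0:X_n<y\},
\]
and let $P_y$ be the sub-Markov restriction of $P$ to $S_y$. For $f\ge0$ and $\xi\in S_y$ define
\[
G_yf(\xi):=\sum_{n\ge0}P_y^nf(\xi)=\E_\xi\sum_{n<T_y}f(\xi_n).
\]
Constants never depend on the level $y$ or on the starting state.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:small}
The guided walk is $\mu$-irreducible and aperiodic, and compact sets are small.
\end{lemma}

\begin{proof}
Fix $M>0$ and let $m$ be the infimum of $\pi$ on $[-M-1,M+1]$. Accepted moves within this interval have density bounded below. The probabilities $r(x,\pm1)$ are also bounded below there, because $\{\pi<m/2\}$ has positive Lebesgue measure on both sides of the interval.

From $(x,+1)$ with $|x|\le M$, the chain can make $j\ge1$ accepted moves landing in $(M,M+1)$, reject once, and then move left to any point of $[-M,M]$. From $(x,-1)$ it can do the same after one initial rejection. Choosing $j$ suitably, for $n=4$ and $n=5$ the measure $P^n(\xi,\cdot)$ dominates a positive multiple of Lebesgue measure on $[-M,M]\times\{-1\}$, uniformly over $\xi\in[-M,M]\times\{-1,+1\}$. One further rejection reaches momentum $+1$. Since $M$ is arbitrary, all three claims follow.
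\end{proof}

The next lemma says that a long jump is much easier to make in two steps than in one. We use it to control overshoots.

\begin{lemma}\label{lem:two}
For $x<z$ let $J(x,z):=\int_x^z\alpha(z,w)\alpha(w,x)g(z-w)g(w-x)\,dw$. Two consecutive accepted moves take $(z,-1)$ to $(x,-1)$ with density $J(x,z)$, and take $(x,+1)$ to $(z,+1)$ with density $\pi(z)J(x,z)/\pi(x)$. Moreover,
\[
J(x,z)\ge c\,k(z-y)\qquad\text{whenever }y\ge0,\ x\in[y-2,y-1]\text{ and }z\ge y.
\]
\end{lemma}

\begin{proof}
The first density is immediate. The second follows from the identity $\pi(x)\alpha(x,w)\alpha(w,z)=\pi(z)\alpha(z,w)\alpha(w,x)$. For the bound, put $u=z-x\in[1,z-y+2]$ and restrict the integral to the unit interval centred at $(x+z)/2$. By \eqref{eq:K},
\[
J(x,z)\ge cK^{-u}e^{-u^2/4}\ge cK^{-(z-y)}e^{-(z-y+2)^2/4}\ge c\,k(z-y).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:exit}
Let $y\ge0$ and $\xi_0\in S_y$. On $\{T_y<\infty\}$ we have $p_{T_y}=-1$, and $X_{T_y}$ has a sub-probability density that is at most $Ce^{-(y-w)^2/2}$ at each $w<y$.
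\end{lemma}

\begin{proof}
The chain can leave $S_y$ only by an accepted move to the left. By Lemma \ref{lem:two}, $\Prob_{(z,-1)}(T_y\le2)\ge c\,k(z-y)$ for $z\ge y$. The Markov property then gives
\[
c\,\E\sum_{n<T_y}\I\{p_n=-1\}\,k(X_n-y)\le\E\sum_{n<T_y}\I\{T_y\le n+2\}\le2 .
\]
The density of $X_{T_y}$ at $w$ is at most $\E\sum_{n<T_y}\I\{p_n=-1\}\,g(X_n-w)$. To finish, note that $g(z-w)\le k(z-y)e^{-(y-w)^2/2}$ for $w<y\le z$.
\end{proof}

The following bound on a single excursion is a variant of Kac's formula.

\begin{lemma}\label{lem:excursion}
For $f\ge0$ and $x\ge0$ let $F(x):=\pi(x)^{-1}\int_x^\infty[f(z,+1)+f(z,-1)]\pi(z)\,dz$. Then
\begin{align*}
G_xf(x,+1)&\le C\,[f(x,+1)+f(x,-1)+F(x)],\\
G_xf(x,-1)&=f(x,-1)+\rho(x)\,G_xf(x,+1).
\end{align*}
\end{lemma}

\begin{proof}
The identity holds because an accepted move from $(x,-1)$ leaves $S_x$. For the inequality, let $\mu_x$ be the restriction of $\mu$ to $S_x$ and put $\nu:=\mu_x-\mu_xP_x^2$. By stationarity, for $A\subseteq S_x$,
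\[
\nu(A)=\Prob_\mu\bigl(\xi_2\in A,\text{ and }\xi_0\notin S_x\text{ or }\xi_1\notin S_x\bigr).
\]
Keep only the paths that start in $[x-2,x-1]\times\{+1\}$ and make two accepted moves. Lemma \ref{lem:two} shows that $\nu$ dominates the measure with density $c\,\pi(z)k(z-x)$ on $[x,\infty)\times\{+1\}$. On the other hand, telescoping gives $\sum_{n\le N}\nu P_x^n\le\mu_x+\mu_xP_x\le2\mu_x$ for every $N$. Since $\alpha(x,z)\le\pi(z)/\pi(x)$, it follows that
\begin{equation}\label{eq:kac}
\int_x^\infty\alpha(x,z)g(z-x)\,G_xf(z,+1)\,dz\le\frac1{\pi(x)}\int_x^\infty\pi(z)k(z-x)\,G_xf(z,+1)\,dz\le CF(x).
\end{equation}
Started from $(x,+1)$, the chain alternates between $(x,+1)$ and $(x,-1)$ until its first accepted move. The expected number of these visits to each state is at most $1/(1-\rho(x))\le C$. The first accepted move either leaves $S_x$, or goes to $(z,+1)$ with density at most $C\alpha(x,z)g(z-x)$. Now apply \eqref{eq:kac}.
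\end{proof}

\begin{lemma}\label{lem:green}
For $f\ge0$ and $(x,p)\in S_0$,
\[
G_0f(x,p)\le G_xf(x,p)+C\int_0^xG_wf(w,-1)\,dw .
\]
\end{lemma}

\begin{proof}
Let $x=Y_0>Y_1>Y_2>\cdots$ be the successive minima of the position. The sequence is stopped when it becomes negative, or if no further minimum occurs. For $i\ge1$ the chain reaches $Y_i$ with momentum $-1$. By the strong Markov property,
\[
G_0f(x,p)=G_xf(x,p)+\E\sum_{i\ge1}\I\{Y_i\ge0\}\,G_{Y_i}f(Y_i,-1).
\]
By Lemma \ref{lem:exit}, given the past and $Y_i\ge0$, the density of $Y_{i+1}$ at $w<Y_i$ is at most $C_1e^{-(Y_i-w)^2/2}$. Let $I\subset[0,\infty)$ be an interval of length $1/(2C_1)$. If $Y_i\in I$, then $Y_{i+1}\in I$ with conditional probability at most $1/2$. The sequence is decreasing, so the expected number of $Y_i$ in $I$ is at most $2$. Summing over such intervals, the measure $\sum_{i\ge1}\Prob(Y_i\in dw)$ has density on $[0,x)$ at most
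\[
C_1\,\E\sum_{i\ge0}\I\{Y_i>w\}\,e^{-(Y_i-w)^2/2}\le C.\qedhere
\]
\end{proof}

\subsection{Sufficiency}

\begin{proof}[Proof of Theorem \ref{thm:criterion}(i)]
Write $H=H_s$ and $\eta=s/2$. On $S_0$ define
\[
f(x,+1):=e^{\eta x}(1+H(x)),\qquad f(x,-1):=e^{\eta x}(1+\rho(x)H(x)).
\]
We claim that $G_0f\le Cf$. Since $\eta<s$, we have $\int_x^\infty e^{\eta z}\pi(z)\,dz\le e^{\eta x}\pi(x)H(x)$. Also
\[
\int_x^\infty e^{\eta z}H(z)\pi(z)\,dz=\int_x^\infty e^{(\eta-s)z}\int_z^\infty e^{sw}\pi(w)\,dw\,dz\le\frac{e^{\eta x}\pi(x)H(x)}{s-\eta}.
\]
So $F(x)\le Ce^{\eta x}H(x)$, and Lemma \ref{lem:excursion} gives $G_xf(x,+1)\le Cf(x,+1)$. Since $\rho(x)f(x,+1)\le f(x,-1)$, it also gives $G_xf(x,-1)\le Cf(x,-1)$. Summing \eqref{G1} over unit intervals yields $\int_0^xf(w,-1)\,dw\le Ce^{\eta x}$. The claim now follows from Lemma \ref{lem:green}.

Put $W:=G_0f$ on $S_0$. Then $f\le W\le Cf$, and $P_0W=W-f\le\lambda W$ for some $\lambda<1$. Define $W$ for $x<0$ by the reflected construction. Let $P^\circ$ be the sub-Markov kernel obtained from $P$ by deleting the moves that cross the origin. Increasing $\lambda<1$ if necessary and using \eqref{G2}, we have on the whole space
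\[
P^\circ W\le\lambda W,\qquad e^{\eta|x|}\le W(x,p)\le Ce^{L'x^2},
\]
for some $L'<\infty$.

Choose $\theta\in(0,1)$ with $\theta L'\le1/4$, and let $V:=W^\theta$. H\"older's inequality gives $P^\circ V\le\lambda^\theta V$. The deleted moves contribute at most
\[
C\int_0^\infty g(|x|+w)e^{w^2/4}\,dw\le C\int_0^\infty e^{-w^2/4}\,dw<\infty
\]
to $PV(x,p)$. Hence $PV\le\lambda^\theta V+C$. Since $V\to\infty$ as $|x|\to\infty$, we obtain $PV\le\lambda'V+C\I_B$ for some $\lambda'<1$ and some compact set $B$, which is small by Lemma \ref{lem:small}. For an irreducible aperiodic chain, such a drift condition with a finite $V\ge1$ implies \eqref{eq:GE} \cite[Theorems 15.0.1 and 16.0.1]{MT}.
\end{proof}

\subsection{Necessity}

\begin{proof}[Proof of Theorem \ref{thm:criterion}(ii)]
Let \eqref{eq:GE} hold with a function $V_0$. Choose $B=[-M,M]\times\{-1,+1\}$ with $\mu(V_0\I_{B^c})\le1/4$, and $m$ so large that the right-hand side of \eqref{eq:GE} at time $m$ is at most $V_0/4$. Then $P^m(V_0\I_{B^c})\le V_0/2$. The hitting time $\sigma:=\inf\{n\ge0:\xi_n\in B\}$ therefore satisfies $\Prob_\xi(\sigma>jm)\le2^{-j}V_0(\xi)$. So for some $\lambda<1$ the function $V(\xi):=\E_\xi[\lambda^{-\sigma}]$ is finite and $\mu$-integrable, and
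\[
PV=\lambda V\quad\text{outside }B.
\]
Fix $\lambda'\in(\lambda,1)$ and put $s:=\log(1/\lambda')$. For $y\ge M+3$ define
\[
I:=[y-2,y-1],\qquad v:=\int_IV(x,-1)\,dx\in[1,\infty),\qquad D:=\int_y^\infty e^{s(z-y)}\pi(z)\,dz .
\]
Apply $V\ge PV$ twice, keeping only accepted moves. By Lemma \ref{lem:two},
\begin{align}
V(z,-1)&\ge c\,v\,k(z-y),&&z\ge y,\label{eq:down}\\
\pi(x)V(x,+1)&\ge c\int_y^\infty\pi(z)k(z-y)V(z,+1)\,dz,&&x\in I.\label{eq:up}
\end{align}

\emph{Step 1: $V$ grows exponentially beyond $y$.} For $\xi\in S_y$ let $\chi(\xi):=\Prob_\xi(T_y=1)$. Then $\chi(z,+1)=0$ and $\chi(z,-1)\le k(z-y)$. So \eqref{eq:down} gives
\[
P_yV\le\lambda'V-(\lambda'-\lambda)V\le\lambda'V-cv\chi\quad\text{on }S_y.
\]
Iterating, and noting that $T_y\le\sigma<\infty$ almost surely,
\[
V(\xi)\ge cv\sum_{n\ge0}(\lambda')^{-n-1}P_y^n\chi(\xi)=cv\,\E_\xi[e^{sT_y}].
\]
From position $z$, the lengths of the first $T_y$ proposed steps sum to at least $z-y$. Since $\E|Z|<1$, Wald's identity gives $\E T_y\ge z-y$. By Jensen's inequality,
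\begin{equation}\label{eq:growth}
V(z,p)\ge c\,v\,e^{s(z-y)},\qquad z\ge y .
\end{equation}

\emph{Step 2: the flow into $S_y$.} By invariance of $\mu$,
\[
\mu(V\I_{S_y})\le\lambda\,\mu(V\I_{S_y})+\int_{S_y^c}P(V\I_{S_y})\,d\mu .
\]
Using $\pi(w)\alpha(w,z)\le\pi(z)$, the last integral equals
\[
\frac12\int_y^\infty V(z,+1)\int_{-\infty}^y\pi(w)\alpha(w,z)g(z-w)\,dw\,dz\le\frac12\int_y^\infty\pi(z)k(z-y)V(z,+1)\,dz .
\]
Combining this with \eqref{eq:up} and \eqref{eq:growth},
\begin{equation}\label{eq:key}
\pi(x)V(x,+1)\ge c\,\mu(V\I_{S_y})\ge c\,vD,\qquad x\in I .
\end{equation}
In particular $D<\infty$. The same holds in the left tail, so $H_s$ is finite and locally bounded.

\emph{Step 3: condition \eqref{G1}.} For $x\in I$ we have $V(x,-1)\ge\rho(x)V(x,+1)$. Integrating over $I$ and using \eqref{eq:key} gives $v\ge cvD\int_I\rho(x)\pi(x)^{-1}dx$. Hence $D\int_I\rho(x)\pi(x)^{-1}dx\le C$. By \eqref{eq:K},
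\begin{equation}\label{eq:HD}
H_s(x)\le C+e^{2s}D/\pi(x),\qquad x\in I .
\end{equation}
So $\int_I\rho(x)H_s(x)\,dx\le C$, uniformly in $y\ge M+3$. Together with the reflected bound and local boundedness of $H_s$, this proves \eqref{G1}.

\emph{Step 4: condition \eqref{G2}.} If $U(x)=O(x^2)$, then \eqref{G2} follows from $H_s(x)\le\pi(x)^{-1}\int e^{s|z|}\pi(dz)$. If $\pi$ is even, then $V(-w,-1)=V(w,+1)$. For $x,w\in I$, \eqref{eq:K} gives
\[
\frac{\alpha(x,-w)}{\pi(w)}=\min\Bigl(\frac1{\pi(w)},\frac1{\pi(x)}\Bigr)\ge\frac1{K^2\pi(y-2)}.
\]
Keeping only the jumps from $x$ into $-I$, and using \eqref{eq:key},
\[
V(x,-1)\ge\int_I\alpha(x,-w)g(x+w)V(w,+1)\,dw\ge\frac{c\,g(2y)\,vD}{\pi(y-2)} .
\]
Integrating over $x\in I$ gives $D/\pi(y-2)\le Ce^{2y^2}$. Then \eqref{eq:HD} with $x=y-2$ proves \eqref{G2}.
\end{proof}

\section{Remaining proofs of Section \ref{sec:walks}}\label{app:rates}

Let $q(x,\cdot)$ be the $N(x,1)$ density and $a(x):=\int\alpha(x,y)q(x,y)\,dy$. Let $\nu_x$ be the law of the first accepted move of the random walk from $x$, so that $R(x,\cdot)=(1-a(x))\delta_x+a(x)\nu_x$. Its density with respect to $\pi$ satisfies
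\begin{equation}\label{eq:h}
h_x(y):=\frac{\alpha(x,y)q(x,y)}{a(x)\pi(y)}\le\frac{q(x,y)}{a(x)\pi(x)} .
\end{equation}
Both $a$ and $\pi$ are bounded below on compact sets, so $\|h_x\|_\infty$ is locally bounded in $x$.

\begin{proof}[Proof of Proposition \ref{prop:pointwise}]
The kernel $R$ is positive, because $\min(\pi(x),\pi(y))$ and $q(x,y)$ are positive semi-definite kernels and hence so is their product (see \cite[Lemma 3.1]{Bax}). For $0\le f\le1$, Theorem \ref{thm:lift} gives
\[
|\nu_xR^jf-\pi(f)|\le\|h_x\|_\infty\Var_\pi(R^jf)^{1/2}\le C\|h_x\|_\infty e^{-cj^{1/3}}.
\]
Conditioning on the time of the first acceptance,
\[
\|R^n(x,\cdot)-\pi\|_{TV}\le(1-a(x))^{\lfloor n/2\rfloor}+\sup_{j\ge n/2}\|\nu_xR^j-\pi\|_{TV},
\]
and the result follows.
\end{proof}

\begin{lemma}\label{lem:lower}
For $\pi\propto e^{-U_\star}$ there is a $C<\infty$ such that, for every $x$, $\|R^n(x,\cdot)-\pi\|_{TV}\ge\exp(-Cn^{1/3})$ for all sufficiently large $n$.
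\end{lemma}

\begin{proof}
Fix $x$, and let $(X_i)$ now denote the random walk. We have
\[
a(x)(\nu_xR^n-\pi)=(R^{n+1}(x,\cdot)-\pi)-(1-a(x))(R^n(x,\cdot)-\pi).
\]
The distance to $\pi$ is non-increasing in $n$, so
\begin{equation}\label{eq:reduce}
\|R^n(x,\cdot)-\pi\|_{TV}\ge\tfrac12a(x)\|\nu_xR^n-\pi\|_{TV}.
\end{equation}
By reversibility, $\pi-\nu_xR^i$ has density $d_i:=1-R^ih_x$ with respect to $\pi$. By \eqref{eq:h} there is a compact interval $B$ outside which $d_0\ge1/2$. The guided walk is geometrically ergodic by Corollary \ref{cor:monotone}, so Proposition \ref{prop:pointwise} provides a $c_0>0$, independent of $x$, with
\begin{equation}\label{eq:dB}
\sup_{y\in B}|d_i(y)|\le C_xe^{-c_0i^{1/3}},\qquad i\ge0 .
\end{equation}

Given a large $n$, let $j$ be the least integer with $4^j\ge4c_0^{-1/2}n^{1/3}$. Put $\ell:=4^{j-1}$ and $\delta:=1/(2\ell^2)$, so that $\delta\le\frac12c_0n^{-2/3}$. The potential is constant on $[4\ell,8\ell]$, and this plateau is disjoint from $B$ when $n$ is large. Let $\varphi(y):=\cos((y-6\ell)/\ell)$ between the two zeros of this function nearest to $6\ell$, and let $\varphi:=0$ elsewhere. Its support lies in the plateau.

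If $(Y_t)$ is a Brownian motion, then $e^{\delta t}\cos((Y_t-6\ell)/\ell)$ is a martingale. Stopping it at time $1$, or on leaving the support of $\varphi$, gives $\int q(y,z)\varphi(z)\,dz\ge e^{-\delta}\varphi(y)$. Let $\tilde R$ be the restriction of $R$ to $B^c$. Proposals within the plateau are always accepted, so $\tilde R\varphi\ge e^{-\delta}\varphi$.

Let $\tau$ be the hitting time of $B$, and put $m_i:=\int\varphi(y)\Prob_y(\tau>i)\,\pi(dy)$. Since $\tilde R$ is self-adjoint, $m_i=\int_{B^c}\tilde R^i\varphi\,d\pi$, and so $m_{i+1}\ge e^{-\delta}m_i$. For $1\le i\le n$ it follows that
\[
m_{i-1}-m_i\le(e^\delta-1)e^{\delta(n-i)}m_n\le(e^\delta-1)e^{c_0(n-i)^{1/3}/2}\,m_n .
\]
The strong Markov property gives
\[
d_n(y)=\E_y[d_0(X_n);\tau>n]+\E_y[d_{n-\tau}(X_\tau);\tau\le n].
\]
Integrate this against $\varphi\,d\pi$ and use \eqref{eq:dB}:
\[
\int\varphi d_n\,d\pi\ge\frac{m_n}2-C_x\sum_{i=1}^ne^{-c_0(n-i)^{1/3}}(m_{i-1}-m_i)\ge m_n\Bigl(\frac12-C_x(e^\delta-1)\sum_{i\ge0}e^{-c_0i^{1/3}/2}\Bigr).
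\]
Since $\delta\to0$ as $n\to\infty$, for large $n$ we obtain
\[
\|\nu_xR^n-\pi\|_{TV}\ge\int\varphi d_n\,d\pi\ge\tfrac14m_n\ge\tfrac14e^{-\delta n}\pi(\varphi)\ge c\,e^{-\delta n-4\ell}.
\]
Finally, $\delta n\le c_0n^{1/3}/2$ and $4\ell\le16c_0^{-1/2}n^{1/3}$. The result follows from \eqref{eq:reduce}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ripple}]
Write $w(x):=e^{-|x|^b}\sin x$. This function is bounded, so Assumption \ref{ass:growth} holds, $U(x)=O(x^2)$, and \eqref{G2} holds for $s<1/3$. By Theorem \ref{thm:criterion}, it remains to decide whether \eqref{G1} holds for small $s$.

Let $b=1$ and $x>0$, the left tail being similar. An inward step of length at most $x/2$ raises the potential by at most $2e^{-x/2}$. So $\rho(x)\le2e^{-x/2}+e^{-x^2/8}\le Ce^{-x/2}$. The bounds on $U_\star$ give $\pi(x+u)/\pi(x)\le C\min(1,e^{(2x-u)/3})$. Hence $H_s(x)\le Ce^{2sx}$ for $s=1/4$, and \eqref{G1} holds.

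Let $b<1$. For large $j$, choose $y\in[4^j+1,4^j+8]$ with $\cos y=-1$. On $[y-1,y+1]$ the function $U_\star$ is constant and $w'\le-ce^{-y^b}$. Considering inward steps of length between $1/2$ and $1$ gives $\rho\ge ce^{-y^b}$ on $[y,y+1]$. The plateau extends to $2\cdot4^j$, so $H_s\ge ce^{sy/2}$ on the same interval. Letting $j\to\infty$ shows that \eqref{G1} fails for every $s>0$.
\end{proof}

\end{document}
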